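# The Minimax Cost of Repeated Quantile Regression Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapter-tuning corrects a pretrained model by a sparse or low-rank update, and the adapted model often becomes the starting point for the next task. Guarantees for quantile regression adapters cover one such step and become vacuous when iterated. We determine how the error accumulates. Suppose that consecutive tasks differ in $s$ of $d$ coefficients, each task supplies $n$ observations, and each has an unknown Hessian with condition number at most $\kappa>1$. In high dimension, the minimax squared error inherited from pretraining is multiplied by exactly $A=(\kappa+1)^2/(4\kappa)$ whenever the number of tasks grows by a factor $n/s$. The sample size per task needed to adapt indefinitely is
$$n=s\cdot\exp\Big(\Theta\big(\sqrt{\log A\cdot\log(d/s)}\big)\Big),$$
so no polylogarithmic multiple of $s$ suffices. The upper bounds are attained by a polynomial-time cascade of adapters that stores no observations. The lower bounds hold for all estimators, including those that keep all data. The same sample-size law holds for low-rank adaptation. Heteroscedastic noise alone forces a superpolylogarithmic cost for quantiles, even with standard Gaussian covariates, whereas it does not for means.

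## 1 Introduction

An adapter transfers a pretrained model to a new task by learning a small correction to frozen parameters (Hu et al., 2022). Anonymous (n.d.) brought this strategy to risk-sensitive prediction. For an $s$-sparse shift between linear quantile models, they bound the $\ell_1$ error of a penalized adapter by a quantity of order
$$s\sqrt{\log (d)/n}+ds\,\nu,$$
where $\nu$ is the Euclidean error of the pretrained model.

The coefficient of $\nu$ matters little if the pretrained model is nearly exact and is adapted once. A risk model in use, however, is revised whenever conditions change, and each revision inherits the errors of the last. Any coefficient larger than one then produces a bound exponential in the number of revisions. Returning to the original model does not solve the problem, since the accumulated shift eventually stops being sparse. This leads to the question we study:

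*How much error must repeated adaptation accumulate, and how many observations per task keep every adapted model accurate?*

Our contributions are as follows.

- **An algorithm.** We construct a cascade of adapters that run on different time scales. Its error is bounded at every task of an infinite sequence, for dense parameters and changing data distributions (Theorem 3.4).
- **The exact amplification.** When the number of tasks lies well between $(n/s)^{L-1}$ and $(n/s)^L$ and the pretraining error dominates, the minimax squared error is $(1+o(1))A^L\nu^2$ (Theorem 3.5).
- **The sample size for unlimited adaptation.** We determine the critical value of $\log(n/s)$ within a factor of two (Theorem 3.6), and obtain the same order for low-rank updates (Theorem 3.8).
- **A separation between quantiles and means.** With fixed standard Gaussian covariates, $n=s\,\mathrm{polylog}(d)$ suffices for the conditional mean but not for a conditional quantile (Theorem 3.7).

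### 1.1 Related Work

**Statistical analysis in transfer learning.** Bastani (2021) and Li et al. (2022) analyze transfer under sparse contrasts, and Zhang & Zhu (2022) treat quantile regression. He et al. (2024) obtain optimal rates for a sparse target under covariate shift. These results concern one transfer step. Takada & Fujisawa (2020) apply an $\ell_1$ transfer estimator sequentially and analyze one or two stages. Recursive sparse recovery (Vaswani & Zhan, 2016) and the continual Lasso of Guo et al. (2026) concern sparse signals. Here only the changes are sparse. To our knowledge, neither the amplification law nor the sample-size law was known, even for least squares.

**Online learning.** Our subroutine combines fixed share (Herbster & Warmuth, 1998), second-order multiplicative updates (Cesa-Bianchi et al., 2007; van Erven & Koolen, 2016), and the quadratic factor of Catoni (2012). The low-rank version adds learners across dyadic scales, as in Zhang et al. (2023). Regret bounds control an average over time. The cascade turns them into a guarantee for each task.

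**Unknown designs.** Cai & Guo (2017) and Javanmard & Montanari (2018) hide one coefficient by correlating its covariate with a high-dimensional nuisance direction. We use this idea recursively: the change hidden in one period is the nuisance direction of the next. The constant $A$ is the one in the inequality of Kantorovich (1948).

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_0$ for the number of nonzero entries. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The relation $a\ll a'$ means $a/a'\to0$. Constants $c,C$ depend only on the model constants $\tau,\mu,\kappa,K,b$ introduced below. Throughout,
$$R=\frac ns,\qquad D=\frac ds,\qquad A=\frac{(\kappa+1)^2}{4\kappa},\qquad \Lambda=\sqrt{\tfrac12\log A\cdot\log D}.$$

## 2 Algorithm Development

### 2.1 Problem Setting

Fix $\tau\in(0,1)$ and $d\ge2$. Tasks $t=1,\dots,T$ arrive in order, and $T=\infty$ is allowed. Task $t$ supplies $n$ observations $(x,y)\in\mathbb R^d\times\mathbb R$ from a distribution satisfying
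$$\mathbb P(y\le x^\top\theta_t\mid x)=\tau .$$
The distributions are fixed in advance, and all observations are independent. After task $t$, the learner reports an estimate $\hat\theta_t$.

The learner starts with a pretrained estimate $\hat\theta_0$ of a source parameter $\theta_0$. Subtracting $x^\top\hat\theta_0$ from each response, we may take $\hat\theta_0=0$. Let $\Theta$ be the Euclidean ball of radius $b$ around it.

### 2.2 A Cascade of Quantile Regression Adapters

**One block.** The block adapter receives a frozen *anchor* $a\in\Theta$, a step size $\eta\le1/(8Kb)$, and $N$ observations from consecutive tasks. Here $K$ is the constant in Assumption 3.1. For each coordinate $j$, it maintains a distribution $\pi_j$ on the grid
$$\mathcal G=(b/\sqrt N)\mathbb Z\cap[-2b,2b],$$
initially concentrated at zero. Each observation is processed in four steps, with renormalization after every multiplication.

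1. Mix each $\pi_j$ with the uniform distribution on $\mathcal G$, giving the latter weight $1/(2dN)$.
2. While $\sum_j\mathbb E_{z\sim\pi_j}z^2>8b^2$, multiply every $\pi_j(z)$ by $\exp(-z^2/(4b^2))$.
3. Let $\delta_j$ be the mean of $\pi_j$. Set $w=a+\delta$ and $g=x(\mathbf 1\{y\le x^\top w\}-\tau)$.
4. Multiply $\pi_j(z)$ by
$$F_j(z)=1+\eta g_j(\delta_j-z)+\tfrac12\eta^2(g_j^2-2K^2)(\delta_j-z)^2 .$$

The output is the average of the iterates $w$, projected onto $\Theta$. The proof of Lemma A.1 shows that $F_j>0$ and that step 2 repeats $O(d\log(dN))$ times at most.

**The cascade.** Choose integers
$$\min\{T,\lceil D\rceil\}=m_0\ge m_1\ge\dots\ge m_L=1 .$$
Level $l\in\{1,\dots,L\}$ divides the tasks into consecutive blocks of length $m_l$ and runs a new block adapter on each. Its anchor is the latest output of level $l-1$ available when the block starts. If there is none, or if $l=1$, the anchor is $\hat\theta_0$. The estimate $\hat\theta_t$ is the output of level $L$ on task $t$.

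Each observation is used once by each level and then discarded. The cost per observation is polynomial in $d$, $n$ and $L$, uniformly in $T$.

## 3 Theoretical Analysis: Minimax Guarantees for Repeated Adaptation

**Assumption 3.1 (Data Setting).** In every task, $\mathbb E(x^\top v)^4\le K^4$ for all unit vectors $v$. The conditional density $f_t(\cdot\mid x)$ is $K$-Lipschitz.

**Assumption 3.2 (Curvature).** The Hessians $H_t=\mathbb E[f_t(x^\top\theta_t\mid x)\,xx^\top]$ satisfy $\mu I\preceq H_t\preceq\kappa\mu I$, where $\mu>0$.

**Assumption 3.3 (Transferability).** We have $\|\hat\theta_0-\theta_0\|\le\nu$. All parameters $\theta_0,\theta_1,\dots$ lie in $\Theta$, and $\|\theta_t-\theta_{t-1}\|_0\le s$.

The Hessians are unknown and may change through either the covariates or the noise. No moment of the noise is required. Define the minimax risk
$$\mathfrak R(n,T,\nu)=\inf_{\text{learners}}\ \sup_{\text{task sequences}}\ \sup_{t\le T}\ \mathbb E\|\hat\theta_t-\theta_t\|^2 .$$
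The infimum allows unlimited memory and computation. Never adapting at all gives $\mathfrak R\le b^2$.

**Theorem 3.4 (Error of the Cascade).** *There are constants $c_0,C>0$ with the following property. Let $\varepsilon\in(0,1]$, $\eta=c_0\varepsilon$ and $A_\varepsilon=(1+\varepsilon)A$. Under Assumptions 3.1–3.3, if $A_\varepsilon^L\nu^2\le\eta^2/2$, then for every $t\le T$,*
$$\mathbb E\|\hat\theta_t-\theta_t\|^2\le A_\varepsilon^L\nu^2+\frac{C}{\varepsilon^3}\,\frac{s\log(dn)}{n}\sum_{l=1}^L A_\varepsilon^{L-l}\,\frac{m_{l-1}}{m_l}. \tag{1}$$

For one task and fixed $\varepsilon$, the bound is $A_\varepsilon\nu^2+O(s\log(dn)/n)$. In Euclidean norm, the inherited error therefore carries no dimension factor.

The remaining results let $d\to\infty$ with the model constants fixed. We assume $\kappa>1$. We also take $K$ large enough, in terms of $\tau,\mu,\kappa,b$, that Assumption 3.1 admits the Gaussian and Student models of Appendix B.

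**Theorem 3.5 (Exact Amplification).** *Fix $L\ge1$. Suppose that*
$$s\to\infty,\qquad R^{2L}\ll D,\qquad \frac{T^{1/L}\log(dn)}{R}\ll\nu^2\ll1 .$$
*If $L\ge2$, suppose also that $T\gg R^{L-1}$. Then*
$$\mathfrak R(n,T,\nu)=(1+o(1))\,A^L\nu^2 .$$

For example, let $s$ and $R$ be small powers of $d$, let $\nu=1/\log d$, and let $T\asymp R^\alpha$ for a noninteger $\alpha>0$. The amplification is then $A^{\lceil\alpha\rceil}$. It follows a staircase around the power law $T^{\log A/\log R}$.

Even an exact pretrained model is not safe, because estimation errors made along the way are amplified too.

**Theorem 3.6 (Sample Size for Unlimited Adaptation).** *Fix $\gamma\in(0,1)$ and let $s\le d^{1-\gamma}$.*

1. *If $n\le s\,e^{(1-\gamma)\Lambda}$, then $\mathfrak R(n,\infty,0)\to b^2$.*
2. *If $n\ge s\,e^{(2+\gamma)\Lambda}$, then $\mathfrak R(n,\infty,0)\to0$, and the cascade attains this.*

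Below the threshold, no learner has an asymptotically better guarantee than one that never adapts. The lower bounds in Theorems 3.5 and 3.6 use Gaussian covariates and independent Gaussian noise, so they also apply to mean regression.

The mechanism is as follows. A period of $m$ tasks contains $nm$ observations, too few to locate an inherited error spread over many more than $nm$ coordinates. If the covariates correlate that error with $sm$ new coordinates, a change in those coordinates can be invisible. The squared error grows by the factor $A$, and the argument restarts with a period about $R$ times shorter. On the order of $\log D/\log R$ rounds are available to amplify an initial error of order $1/R$. The two effects balance when $\log R$ is of order $\Lambda$.

This cost comes from requiring accuracy at every task. The error averaged over time can be kept at $O(s\log(dn)/n)$, as noted after Lemma A.3.

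For least squares, the Hessian is determined by the covariate distribution. For the pinball loss it also depends on the noise, and the obstruction persists without covariate shift.

**Theorem 3.7 (Fixed Covariate Distribution).** *Let $D\to\infty$. Restrict all tasks to $x\sim N(0,I)$ and to noise whose conditional fourth moment is at most a sufficiently large constant. There is $c>0$ such that $n\le s\exp(c(\log D)^{1/3})$ implies $\mathfrak R(n,\infty,0)\to b^2$.*

*If $x^\top\theta_t$ is instead the conditional mean, under the same restrictions and Assumption 3.3, the risk tends to zero whenever $n\ge s\log^6 d$.*

Finally, consider low-rank adapters. Let $x$ and $\theta_t$ be $p\times p$ matrices with the trace inner product. Replace sparsity by $\operatorname{rank}(\theta_t-\theta_{t-1})\le r$, and add the condition $\mathbb E\|x\|_{\rm op}^2\le K^2p$. Put $d=p^2$ and $s=rp$.

**Theorem 3.8 (Low-Rank Adaptation).** *Fix $\gamma\in(0,1)$ and let $r\le p^{1-\gamma}$. If $n\le s\,e^{(1-\gamma)\Lambda}$, then $\mathfrak R(n,\infty,0)\to b^2$. If $n\ge s\,e^{3\Lambda}$, then $\mathfrak R(n,\infty,0)\to0$. The latter is attained by a one-pass cascade whose updates are convex programs.*

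## 4 Conclusion

Repeated adaptation has a cost that a single transfer step does not reveal. Errors compound once per time scale, by the Kantorovich constant, and a cascade of adapters attains this rate.

Two gaps remain. Theorem 3.6 leaves a factor of two in the exponent. For fixed Gaussian covariates, we place the critical value of $\log R$ only between the orders $(\log D)^{1/3}$ and $(\log D)^{1/2}$. The analysis also assumes linear models, bounded total drift, and known sparsity and model constants.

## References

Anonymous (n.d.). A provable quantile regression adapter via transfer learning. Manuscript under double-blind review.

H. Bastani (2021). Predicting with proxies: Transfer learning in high dimension. *Management Science*.

T. T. Cai and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*.

O. Catoni (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP, Probabilités et Statistiques*.

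N. Cesa-Bianchi, Y. Mansour, and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.

L. E. Dubins and L. J. Savage (1965). A Tchebycheff-like inequality for stochastic processes. *PNAS*.

H. Gebelein (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM*.

J. Guo, R. Li, and L. Xue (2026). Score-preserving continual Lasso under task shift. arXiv:2610.32708.

Z. He, Y. Sun, J. Liu, and R. Li (2024). TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. *AISTATS*.

M. Herbster and M. K. Warmuth (1998). Tracking the best expert. *Machine Learning*.

W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.

E. J. Hu et al. (2022). LoRA: Low-rank adaptation of large language models. *ICLR*.

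A. Javanmard and A. Montanari (2018). Debiasing the Lasso: Optimal sample size for Gaussian designs. *Annals of Statistics*.

S. M. Kakade, S. Shalev-Shwartz, and A. Tewari (2012). Regularization techniques for learning with matrices. *JMLR*.

L. V. Kantorovich (1948). Functional analysis and applied mathematics. *Uspekhi Matematicheskikh Nauk*.

S. Li, T. T. Cai, and H. Li (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *JRSS B*.

M. Takada and H. Fujisawa (2020). Transfer learning via $\ell_1$ regularization. *NeurIPS*.

T. van Erven and W. M. Koolen (2016). MetaGrad: Multiple learning rates in online learning. *NeurIPS*.

N. Vaswani and J. Zhan (2016). Recursive recovery of sparse signal sequences from compressive measurements: A review. *IEEE Transactions on Signal Processing*.

Y. Zhang and Z. Zhu (2022). Transfer learning for high-dimensional quantile regression via convolution smoothing. arXiv:2212.00428.

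Z. Zhang, A. Cutkosky, and I. Ch. Paschalidis (2023). Unconstrained dynamic regret via sparse coding. arXiv:2301.13349.

## A Proofs of the Upper Bounds

### A.1 Technical Lemmas

Let $h_t(w)=\mathbb E[x(\mathbf 1\{y\le x^\top w\}-\tau)]$ be the population gradient of task $t$. Within a block, observation $i$ belongs to task $t(i)$, and $\mathbb E_i$ is expectation given all earlier observations. Thus $\mathbb E_i\,g_i=h_{t(i)}(w_i)$.

**Lemma A.1 (Tracking).** *Let $z_0=0$, and let $z_1,\dots,z_N\in\mathcal G^d$ be deterministic with $\|z_i\|\le2b$. Suppose $\sum_i\|z_i-z_{i-1}\|_0\le k$, where $k\ge1$, and put $\Delta_i=\delta_i-z_i$. Then*
$$\sum_i\langle h_{t(i)}(w_i),\Delta_i\rangle\le5\eta K^2\sum_i\|\Delta_i\|^2+\zeta$$
*for a random variable $\zeta\ge0$ with $\mathbb E\zeta\le Ck\log(dN)/\eta$.*

*Proof.* Consider the potential $\Phi=\sum_j\log\pi_j(z_{ij})$, where the comparator moves from $z_{i-1}$ to $z_i$ during step 1. It starts at zero and is never positive.

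In step 1, an unchanged coordinate costs at most $1/(dN)$, and a changed coordinate costs at most $\log(2dN|\mathcal G|)$. The total decrease over the block is at most $\Gamma=1+k\log(2dN|\mathcal G|)$.

Since $e^{-u}\le1-u/2$ on $[0,1]$, each repetition of step 2 changes $\Phi$ by at least
$$-\frac{\|z_i\|^2}{4b^2}+\frac{1}{8b^2}\sum_j\mathbb E_{\pi_j}z^2\ge0 .$$
It also raises $\sum_j\log\pi_j(0)$ by at least one. This sum is at least $-d\log(2dN|\mathcal G|)$ after step 1, which bounds the number of repetitions.

For step 4, put $u=\eta g_j(\delta_j-z)$ and $v=\eta^2K^2(\delta_j-z)^2\le1/4$. Since $1+u+u^2/2\ge1/2$,
$$F_j(z)\ge(1+u+u^2/2)(1-2v)\ge\exp(u-u^2/2-4v).$$
The normalizer is $1+\frac12\eta^2(g_{ij}^2-2K^2)V_{ij}$, where $V_{ij}$ is the variance of $\pi_j$. Define
$$S_i=\sum_j(\Delta_{ij}^2+V_{ij}),\qquad Y_i=\langle g_i,\Delta_i\rangle-\frac\eta2\sum_jg_{ij}^2(\Delta_{ij}^2+V_{ij}).$$
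Sum the changes of $\Phi$, using $\log(1+u)\le u$ for the normalizers. This gives
$$\sum_i(Y_i+\eta K^2S_i)\le5\eta K^2\sum_i\|\Delta_i\|^2+\Gamma/\eta. \tag{2}$$

Step 2 ensures $S_i\le(\sqrt8+2)^2b^2\le24b^2$. Assumption 3.1 and $\eta Kb\le1/8$ then imply
$$\langle h_{t(i)}(w_i),\Delta_i\rangle\le\mathbb E_iY_i+\tfrac12\eta K^2S_i,\qquad \mathbb E_iY_i^2\le2K^2S_i+\tfrac12\eta^2K^4S_i^2\le3K^2S_i. \tag{3}$$
Let $M=\sum_i(\mathbb E_iY_i-Y_i)$, with predictable variation $\langle M\rangle\le3K^2\sum_iS_i$. Put $\zeta'=(M-\eta\langle M\rangle/6)_+$. Equations (2) and (3) give the claimed inequality with $\zeta=\Gamma/\eta+\zeta'$.

For a square-integrable martingale started at zero, $\mathbb P(M\ge u+\lambda\langle M\rangle)\le1/(1+\lambda u)$ for all $u,\lambda>0$ (Dubins & Savage, 1965). Integrate this bound over $u\le N$, and use Chebyshev's inequality with $\mathbb EM^2\le CN$ for $u>N$. We obtain $\mathbb E\zeta'\le(6/\eta)\log(1+\eta N/6)+C$. ∎

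Let $\ell(u)=u^2$ for $0\le u\le\eta$ and $\ell(u)=2\eta u-\eta^2$ for $u>\eta$. This function is convex and increasing. Put $\mu_0=\kappa\mu/(1+\kappa)$.

**Lemma A.2 (Curvature).** *Let $\eta=c_0\varepsilon$ with $c_0$ small enough. For all vectors $e$ and $u$ with $\|u\|\le2\eta$,*
$$\langle h_t(\theta_t+e),e-u\rangle\ge\Big(1-\frac\varepsilon8\Big)\mu_0\Big[\ell(\|e\|)-\Big(1+\frac\varepsilon3\Big)A\|u\|^2\Big]+5\eta K^2\|e-u\|^2\,\mathbf 1\{\|e\|\le5b\}.$$

*Proof.* Write $h=h_t(\theta_t+e)$ and $H=H_t$. Taylor's theorem and Assumption 3.1 give $\|h-He\|\le K^4\|e\|^2/2$. Also $\|h\|\le K$, so $\|h\|\le C\|e\|$ for all $e$.

From $(H-\mu I)(\kappa\mu I-H)\succeq0$ and Young's inequality,
$$\langle He,e\rangle\ge\mu_0\|e\|^2+\frac{\|He\|^2}{(1+\kappa)\mu},\qquad \langle He,u\rangle\le\frac{\|He\|^2}{(1+\kappa)\mu}+\frac{(1+\kappa)\mu}{4}\|u\|^2 .$$
Since $(1+\kappa)\mu/4=\mu_0A$, subtraction gives
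$$\langle He,e-u\rangle\ge\mu_0(\|e\|^2-A\|u\|^2). \tag{4}$$

Let $\rho=c_1\varepsilon$, with $c_1$ small and $c_0\le c_1/2$. If $\|e\|\le\rho$, then
$$|\langle h-He,e-u\rangle|+5\eta K^2\|e-u\|^2\le\tfrac18\varepsilon\mu_0(\|e\|^2+\|u\|^2).$$
The claim follows from (4) and $(1+\varepsilon/8)/(1-\varepsilon/8)\le1+\varepsilon/3$.

If $\|e\|>\rho$, monotonicity of the gradient along the ray gives
$$\langle h,e\rangle\ge(\mu\rho-K^4\rho^2/2)\|e\|\ge\mu\rho\|e\|/2 .$$
Each of $\langle h,u\rangle$, $\mu_0\ell(\|e\|)$ and the indicator term is at most $C\eta\|e\|$. Taking $c_0/c_1$ small completes the proof. ∎

**Lemma A.3 (One Block).** *Let $\bar\theta\in\Theta$ be deterministic. Suppose the sequence $\bar\theta,\theta_{t(1)},\dots,\theta_{t(N)}$ has at most $k$ coordinate changes in total, where $1\le k\le\eta^2N/b^2$. Let $a^+$ be the block's output and $\bar\theta^+$ the average of its true parameters. There is $\xi\ge0$ with $\mathbb E\xi\le Ck\log(dN)/(\varepsilon N)$ such that, whenever $\|a-\bar\theta\|\le\eta$,*
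$$\ell(\|a^+-\bar\theta^+\|)\le A_\varepsilon\|a-\bar\theta\|^2+\xi .$$

*Proof.* Obtain $z_i$ by rounding $\theta_{t(i)}-\bar\theta$ toward zero on the grid. This vector has at most $k$ nonzero entries, so the rounding error has norm at most $b\sqrt{k/N}\le\eta$.

Set $e_i=w_i-\theta_{t(i)}$ and $u_i=a+z_i-\theta_{t(i)}$. Then $\Delta_i=e_i-u_i$, $\|e_i\|\le5b$ and $\|u_i\|\le2\eta$. Moreover,
$$\|u_i\|^2\le(1+\varepsilon/3)\|a-\bar\theta\|^2+4b^2k/(\varepsilon N).$$
Combine Lemmas A.1 and A.2. The terms $5\eta K^2\|\Delta_i\|^2$ cancel, leaving
$$\frac1N\sum_i\ell(\|e_i\|)\le A_\varepsilon\|a-\bar\theta\|^2+\xi,\qquad \xi=\frac CN\Big(\zeta+\frac k\varepsilon\Big). \tag{5}$$
Apply Jensen's inequality. Projection onto $\Theta$ does not increase the distance to $\bar\theta^+$. ∎

For the time-averaged bound mentioned in Section 3, apply (5) with $a=\bar\theta=0$, $\varepsilon=1$ and blocks of $\lceil D\rceil$ tasks. Then use $\ell(u)\ge cu^2$ on $[0,5b]$.

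### A.2 Proof of Theorem 3.4

Fix $t$. Start from the level-$L$ block $\{t\}$ and follow the anchors backward until one equals $\hat\theta_0$. This gives a deterministic chain of at most $L$ blocks. For each block, let $\bar\theta$ be the average parameter of the block that supplied its anchor, or $\theta_0$ if the anchor is $\hat\theta_0$.

At level $l$, the vector $\bar\theta$ differs from the block's first parameter in at most $2sm_{l-1}$ coordinates. There are three cases.

- If a block supplied the anchor, it began fewer than $2m_{l-1}$ tasks earlier.
- If none did and $l\ge2$, the current block begins by task $m_{l-1}$.
- If $l=1$, at most $\min\{sT,d\}\le sm_0$ coordinates differ.

We may therefore use Lemma A.3 with $k=3sm_{l-1}$ and $N=nm_l\le nd$. If $k>\eta^2N/b^2$ at some level, the right side of (1) exceeds $4b^2$ for large $C$, and there is nothing to prove.

Otherwise, let $\xi_l$ be the resulting variables and put $\Xi=\sum_lA_\varepsilon^{L-l}\xi_l$. Note that $\ell(u)\le\eta^2$ implies $\ell(u)=u^2$. On the event $\Xi\le\eta^2/2$, induction along the chain shows that each anchor error is at most $\eta$ and that
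$$\|\hat\theta_t-\theta_t\|^2\le A_\varepsilon^L\nu^2+\Xi .$$
Outside this event, the squared error is at most $4b^2\le8b^2\Xi/\eta^2$. Taking expectations proves (1). ∎

### A.3 Upper Bounds in Theorems 3.5–3.8

**Theorem 3.5.** The hypotheses give $T\ll R^L\ll D$, so $m_0=T$. Take $m_l=\lceil T^{1-l/L}\rceil$. For fixed $\varepsilon$, the second term of (1) is $o(\nu^2)$. Then let $\varepsilon\downarrow0$.

**Theorem 3.6.** Let $L$ be least with $A^{L(L+1)/2}\ge m_0$. Set
$$m_l=\min\{m_0,\lceil A^{(l+1)+\dots+L}\rceil\},\qquad\varepsilon=1/L. \tag{6}$$
Then $m_{l-1}/m_l\le2A^l$ and $A^L\le Ce^{2\Lambda}$. The risk is at most $CL^4e^{2\Lambda}\log(dn)/R$, which tends to zero.

**Theorem 3.7.** For mean regression, use $g=x(x^\top w-y)$. Then $h_t(w)=w-\theta_t$, so Lemma A.2 holds with $\mu=\kappa=A=1$. Since $\|w-\theta_t\|\le5b$, we have $\mathbb E(g^\top v)^4\le K^4$ for unit $v$ and a suitable $K$. This is the only property of $g$ used in Lemma A.1. Hence (1) holds with $A=1$. Halving the block lengths and taking $\varepsilon=1/L$ gives risk $O(\log^4(d)\log(dn)/R)$.

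**Theorem 3.8.** Only the block adapter changes. Index the tasks of a level-$l$ block by $t=0,\dots,m_l-1$, and call their parameters $\vartheta_t$. With $t_j=2^j\lfloor t/2^j\rfloor$,
$$\vartheta_t-\bar\theta=(\vartheta_0-\bar\theta)+\sum_{0\le j<\lceil\log_2m_l\rceil}(\vartheta_{t_j}-\vartheta_{t_{j+1}}).$$
The first term has rank at most $2rm_{l-1}$, by the three cases in Section A.2. Term $j$ has rank at most $r2^j$ and is constant on dyadic intervals of length $2^j$. A term of rank at most $\varrho$ lies in
$$\mathcal C_\varrho=\{Z:\|Z\|\le2b,\ \|Z\|_*\le2b\sqrt\varrho\}.$$

For each term, run follow-the-regularized-leader on the corresponding set, restarting on each of its intervals. Let $w$ be the anchor plus the sum of these iterates, and give every learner the gradient $g$ at $w$. The output is again the projected average.

The squared Schatten norm of order $\log p/(\log p-1)$ is $(c/\log p)$-strongly convex with respect to $\|\cdot\|_*$ (Kakade et al., 2012). With this regularizer and step size $\lambda$, the regret on $\mathcal C_\varrho$ is at most
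$$C\Big(b^2\varrho/\lambda+\lambda\log p\sum_i\|g_i\|_{\rm op}^2\Big).$$
Over $N'$ observations, tuning $\lambda$ makes the expectation of this nonnegative bound at most $C\sqrt{\varrho pN'\log p}$.

Sum over intervals and over the $O(\log p)$ terms. Replacing each $g_i$ by its conditional mean adds a martingale of expected absolute value $O(\sqrt N\log p)$. Lemma A.2 with $u=a-\bar\theta$ now gives the conclusion of Lemma A.3, with
$$\mathbb E\xi_l\le C\log^{3/2}(p)\sqrt{m_{l-1}/(Rm_l)} .$$

Use the schedule (6), including the choice of $L$, with $A^2$ in place of $A$. The argument of Section A.2 bounds the risk by $CL^3\log^{3/2}(p)A^L/\sqrt R$, where $A^{2L}\le Ce^{2\sqrt2\Lambda}$. This tends to zero when $R\ge e^{3\Lambda}$. ∎

## B Proofs of the Lower Bounds

### B.1 A Prior on Task Sequences

Fix integers $L,M\ge1$ and $q\ge2$. In this appendix, $m_l=Mq^{L-l}$ for $l=0,\dots,L$. We draw independent unit vectors $v_0,\dots,v_L$ on disjoint coordinate blocks $B_0,\dots,B_L$.

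Each $v_l$ is a sum of $m_l$ orthogonal pieces of squared norm $1/m_l$. Each piece is $s$-sparse, or has rank $r$ in the matrix model. Write $v_l^{(i)}$ for the sum of the first $i$ pieces.

We need two properties. They involve numbers $\bar s,\bar d$ specified below and $k_l=\bar sm_l\le\bar d$. For every fixed $w$, every $i$, and an independent copy $\tilde v_l$,
$$\mathbb P(\langle w,v_l\rangle>\varepsilon\|w\|)\le e^{-\varepsilon^2k_l/2},\qquad \mathbb E\exp\Big(\frac{k_l}2\big|\langle v_l^{(i)},\tilde v_l^{(i)}\rangle\big|\Big)\le2e^{k_l^2/\bar d}. \tag{7}$$

**Sparse prior.** Take $\bar s=s$ and blocks of size $\bar d=\lfloor d/(L+1)\rfloor$. Choose $k_l$ distinct coordinates of $B_l$ in uniformly random order, and give them independent values $\pm k_l^{-1/2}$. The pieces are consecutive groups of $s$ coordinates.

The first bound in (7) is Hoeffding's inequality. For the second, the absolute inner product is at most $J/k_l$, where $J$ is the overlap of the two supports. Comparison with sampling with replacement (Hoeffding, 1963) gives $\mathbb Ee^{J/2}\le\exp((\sqrt e-1)k_l^2/\bar d)$.

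**Low-rank prior.** Use diagonal blocks of side $\bar p=\lfloor p/(L+1)\rfloor$, with $\bar s=r\bar p/3$ and $\bar d=\bar p^2/9$. Put $\varrho=rm_l$ and $v_l=UV^\top/\sqrt\varrho$, where $U,V$ are independent uniform $\bar p\times\varrho$ orthonormal frames. The pieces correspond to groups of $r$ columns.

Realize $U,V$ as the polar factors of independent standard Gaussian matrices $G_1,G_2$. Then $\mathbb E[G_1\mid U]=\omega U$, where $\omega=\mathbb E\sqrt\lambda$ for a uniformly chosen eigenvalue $\lambda$ of $G_1^\top G_1$. By Hölder's inequality,
$$\omega^2\ge\frac{(\mathbb E\lambda)^3}{\mathbb E\lambda^2}=\frac{\bar p^2}{\bar p+\varrho+1}\ge\frac{\bar p}3 .$$
Jensen's inequality lets us replace $U$ by $G_1/\omega$, and $V$ by $G_2/\omega$, when bounding exponential moments. Replacing $U$ alone shows that $\langle w,v_l\rangle$ is sub-Gaussian with variance proxy $\|w\|^2/k_l$. This gives the first bound.

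For the second, fix $Z=\tilde v_l^{(i)}$. Its singular values satisfy $\sigma_j\le\varrho^{-1/2}$ and $\sum_j\sigma_j^2\le1$. Sign symmetry gives $v_l^{(i)}=\mathbb E[v_l\mid v_l^{(i)}]$. With $u=k_l/(2\omega^2\sqrt\varrho)\le\sqrt\varrho/2$, Jensen's inequality bounds the expectation in (7) by
$$2\,\mathbb Ee^{u\langle G_1G_2^\top,Z\rangle}=2\prod_j(1-u^2\sigma_j^2)^{-\varrho/2}\le2e^{\varrho^2/4}\le2e^{k_l^2/\bar d}.$$

**The parameters.** Given $\alpha_0,\beta>0$, define
$$\alpha_l^2=(1+\beta^2)^l\alpha_0^2,\qquad\phi_0=\alpha_0v_0,\qquad\phi_l=\phi_{l-1}+\beta\alpha_{l-1}v_l .$$
Then $\|\phi_l\|=\alpha_l$. Phase $l\ge1$ has $m_l$ tasks, and its $i$th parameter is $\phi_{l-1}+\beta\alpha_{l-1}v_l^{(i)}$. The sequence starts in one of two ways.

- *Inexact start:* $\theta_0=\phi_0$, and there is no phase 0.
- *Exact start:* $\theta_0=0$, and phase 0 has $m_0$ tasks with parameters $\alpha_0v_0^{(i)}$. Here we require $\alpha_0^2\le1/q$.

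The last task is repeated if the horizon is longer. Covariates outside the blocks are independent standard Gaussians and play no role.

### B.2 Technical Lemmas

Consider an observation in task $i$ of phase $l$. Let $x_j$ now denote its covariates in $B_j$, and put $o_j=(x_{j+1},\dots,x_L,y)$. Let $\hat v_j=v_j$ for $j\ne l$, and $\hat v_l=v_l^{(i)}/\|v_l^{(i)}\|$. We call the data distributions *masking* if the following hold for every observation and every $j$.

- **(M1)** The marginal law of $x_j$ is a centered isotropic Gaussian that does not depend on $v$. The law of $(x_j,o_j)$ has density $G(\hat v_j^\top x_j,o_j)$ relative to the product of its marginals. Both the function $G$ and the law of $o_j$ depend on $v$ only through $v_{j+1},\dots,v_L$.
- **(M2)** Under that product law, $\chi^2=\mathbb E(G-1)^2$ is at most $C_1$ if $j<l$, at most $C_1i/(qm_l)$ if $j=l$, and zero if $j>l$.

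**Lemma B.1 (Recursive Masking).** *Let $\varepsilon\in(0,1)$ and $k=\bar sM$. Suppose the distributions are masking and*
$$q\ge\frac{12C_1n}{\bar s\varepsilon^2},\qquad k\ge\frac{2^{L+4}}{\varepsilon^2}\log\frac{2(L+1)}\varepsilon,\qquad\bar d\ge\frac{2^{L+4}}{\varepsilon^2}\,kq^{2L}. \tag{8}$$
*Then every estimator based on all phases satisfies $\mathbb E\|\hat\theta-\phi_L\|^2\ge(1-2\varepsilon)\alpha_L^2$.*

*Proof.* Let $P_j$ be the joint law of $v$ and the data after $x_0,\dots,x_{j-1}$ are replaced, in every observation, by independent draws from their marginals. Thus $P_0$ is the true law. Under $P_{j+1}$, the data are independent of $v_j$.

Fix $v_{j+1},\dots,v_L$. Let $Z(v_j)$ be the likelihood ratio of the data under $P_j$, given $v_j$, relative to $P_{j+1}$. By (M1), it is the product of the functions $G$ over all observations.

For standard Gaussians $X,X'$ with correlation $\rho$ and a centered function $\psi$, we have $|\mathbb E\psi(X)\psi(X')|\le|\rho|\,\mathbb E\psi(X)^2$ (Gebelein, 1941). Apply this to $G-1$ conditionally on $o_j$. By (M2),
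$$\mathbb E_{P_{j+1}}Z(v_j)Z(\tilde v_j)\le\exp\Big(\sum_{i=1}^{m_j}W_i\,\big|\langle v_j^{(i)},\tilde v_j^{(i)}\rangle\big|\Big).$$
Here each observation in task $i$ of phase $j$ contributes $C_1/q$ to $W_i$. Each observation in a later phase contributes $C_1$ to $W_{m_j}$. Since $\sum_{l>j}m_l\le2m_j/q$,
$$\sum_iW_i\le3C_1nm_j/q\le\varepsilon^2k_j/4 .$$
Taking $\tilde v_j=v_j$ gives the first bound below. Averaging over independent copies, with Jensen's inequality over $i$ and (7), gives the second:
$$\mathbb E_{P_{j+1}}Z(v_j)^2\le e^{\varepsilon^2k_j/4},\qquad\mathbb E_{P_{j+1}}\big(\mathbb E_{v_j}Z(v_j)\big)^2\le Q:=2e^{k_0^2/\bar d}. \tag{9}$$

Let $E_l=\{\langle\hat\theta,v_l\rangle>\varepsilon\|\hat\theta_{B_l}\|\}$. Independence and (7) give $P_{l+1}(E_l)\le e^{-\varepsilon^2k_l/2}$. By Cauchy–Schwarz and the first bound in (9), $P_l(E_l)\le e^{-\varepsilon^2k_l/8}$.

For $j<l$, the event $E_l$ is a function of the data and $v_l$ only. We may therefore integrate out $v_j$, and the second bound in (9) gives $P_j(E_l)\le\sqrt{Q\,P_{j+1}(E_l)}$. Iterating, and using $k_0=kq^L$ and (8),
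$$P_0(E_l)\le Qe^{-\varepsilon^2k/2^{L+3}}\le2e^{-\varepsilon^2k/2^{L+4}}\le\frac\varepsilon{L+1}.$$

With probability at least $1-\varepsilon$, none of the events $E_l$ occurs. Cauchy–Schwarz across blocks then gives $\langle\hat\theta,\phi_L\rangle\le\varepsilon\|\hat\theta\|\alpha_L$. Hence $\|\hat\theta-\phi_L\|^2\ge(1-\varepsilon^2)\alpha_L^2$ on this event. ∎

In the next two proofs, for task $i$ of phase $l\ge1$, we write
$$\phi=\phi_{l-1},\qquad\alpha=\|\phi\|,\qquad\theta=\phi+\delta,\qquad\beta_i=\|\delta\|/\alpha=\beta\sqrt{i/m_l}.$$
We assume $\alpha_L\le b$.

**Lemma B.2 (Masking by Covariate Shift).** *For $\beta^2=A-1$, there are jointly Gaussian masking distributions that satisfy Assumptions 3.1 and 3.2, with $C_1$ depending only on the model constants.*

*Proof.* Let $x\sim N(0,\Sigma)$. Let $y-x^\top\theta$ be an independent Gaussian with variance $\sigma^2$ and $\tau$-quantile zero. In phase 0, take $\Sigma=I$. In phase $l\ge1$, let $\Pi$ project onto $B_0\cup\dots\cup B_{l-1}$, and take
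$$\Sigma=I+2\beta^2\Pi-\frac{\phi\delta^\top+\delta\phi^\top}{\alpha^2}.$$

On the span of $\phi$ and $\delta$, the eigenvalues of $\Sigma$ are $1+\beta^2\pm\sqrt{\beta^4+\beta_i^2}$. The remaining eigenvalues are $1$ or $1+2\beta^2$. All lie between
$$A-\sqrt{A(A-1)}=\frac{\kappa+1}{2\kappa}\qquad\text{and}\qquad A+\sqrt{A(A-1)}=\frac{\kappa+1}2 .$$
The ratio of these endpoints is $\kappa$, so a fixed choice of $\sigma$ gives Assumption 3.2. Assumption 3.1 holds for large $K$. In the matrix model, $\Sigma\preceq CI$ also gives $\mathbb E\|x\|_{\rm op}^2\le Cp$.

Since $\Pi\delta=0$, direct multiplication gives
$$\operatorname{Cov}(x,y)=\Sigma\theta=(1+2\beta^2-\beta_i^2)\phi,\qquad\operatorname{Var}(y)=\sigma^2+(1+2\beta^2-\beta_i^2)\alpha^2 .$$
The direction $\delta$ has cancelled. Thus $x_j$ is independent of $o_j$ for $j\ge l$.

Every diagonal block of $\Sigma$ is a deterministic multiple of the identity, and the covariance of $o_j$ involves only $v_{j+1},\dots,v_L$. For $j<l$, we have $\operatorname{Cov}(x_j,o_j)=v_j\psi^\top$, with $\psi$ depending only on $v_l$. This proves (M1).

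For $j<l$, we have $\chi^2=\rho^2/(1-\rho^2)$, where $\rho$ is the multiple correlation of $v_j^\top x_j$ with $o_j$. The covariance of $(x,y)$ has eigenvalues in $[c,C]$, so $\chi^2\le C_1$.

In phase 0, (M1) is immediate. Only $j=0$ contributes, with $\chi^2=\alpha_0^2i/(m_0\sigma^2)\le C_1i/(qm_0)$. ∎

**Lemma B.3 (Masking by Heteroscedasticity).** *There is $c_2\in(0,1)$ such that, for $\beta^2=c_2^2/(4\log q)$, there are masking distributions with $x\sim N(0,I)$. They satisfy Assumptions 3.1 and 3.2 and have bounded conditional fourth noise moments. All constants depend only on the model constants.*

*Proof.* Let $F$ be a shifted and scaled Student distribution function with five degrees of freedom and density $f$. Choose it so that $F(0)=\tau$ and $f(0)=\mu(1+\kappa)/2$. In phase 0, use independent noise with law $F$.

In phase $l\ge1$, let $\bar F$ and $\bar f$ be the convolutions of $F$ and $f$ with $N(0,\alpha^2)$. The function $\log f$ is $C$-Lipschitz, and $(1+|y|)(|f'|+|f''|)\le Cf$. Since $\alpha\le b$, it follows that $\log\bar f$ is $C$-Lipschitz and
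$$\bar f(y)+(1+|y|)\big(|\bar f'(y)|+|\bar f''(y)|\big)\le Cf(y). \tag{10}$$

Put $u=x^\top\phi/\alpha$ and $z=x^\top\delta/\alpha$. These are independent Gaussians with variances $1$ and $\beta_i^2$, and $x^\top\theta=\alpha(u+z)$. Let $c_3=\mathbb E[u^2\mathbf 1\{|u|\le1\}]$. Define the conditional distribution function of the response to be $F(y-x^\top\theta)+\Psi(y)$, where
$$\Psi(y)=\frac{\bar F(y-\alpha z)-\bar F(y)}{\alpha c_3}\,(y-x^\top\theta)\,u\,\mathbf 1\{|u|\le1,\ |z|\le c_2\}.$$

The fraction equals $-(z/c_3)\int_0^1\bar f(y-t\alpha z)\,dt$, and $|x^\top\theta|\le2b$ wherever the indicator is nonzero. By (10), $\Psi$ vanishes at $\pm\infty$, and
$$|\Psi'(y)|\le Cc_2f(y-x^\top\theta),\qquad|\Psi''(y)|\le Cc_2 .$$
Choose $c_2$ so that $Cc_2\le\min\{1/2,(\kappa-1)/(\kappa+1)\}$. We obtain a Lipschitz probability density within a factor $1\pm Cc_2$ of $f(y-x^\top\theta)$. Its $\tau$-quantile is $x^\top\theta$, because $\Psi(x^\top\theta)=0$. The two assumptions and the moment bound follow.

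Condition (M1) holds by rotational invariance within blocks. For $j<l$, let $\tilde x$ be $x$ with block $j$ resampled. The conditional densities at $x$ and $\tilde x$ have ratio at most $3\exp(C|\theta^\top(x-\tilde x)|)$, which has bounded expectation. Joint convexity of the $\chi^2$-divergence gives $\chi^2\le C_1$.

For $j=l$, integrate out $u$ using
$$\mathbb E_u\big[(y-\alpha z-\alpha u)\,u\,\mathbf 1\{|u|\le1\}\big]=-\alpha c_3 .$$
The distribution function of $y$ given $x_l,\dots,x_L$ is then exactly $\bar F(y-\omega)$, where $\omega=\alpha z\mathbf 1\{|z|>c_2\}$. Let $\tilde\omega$ be an independent copy. Convexity, Cauchy–Schwarz and the Gaussian tail bound give
$$\chi^2\le\mathbb E\big(e^{C|\omega-\tilde\omega|}-1\big)^2\le C\beta_i^2\,\mathbb P(|z|>c_2)^{1/2}\le C\beta_i^2e^{-c_2^2/(4\beta^2)}\le\frac{C_1i}{qm_l}.$$

In phase 0, the same comparison with $\omega=x^\top\theta$ gives $\chi^2\le C\|\theta\|^2\le C_1i/(qm_0)$. For $j>l$, the block $x_j$ is independent of $o_j$. ∎

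### B.3 Lower Bounds in Theorems 3.5–3.8

In each case we fix $\varepsilon$, verify (8) for large $d$, and then let $\varepsilon\downarrow0$. The Bayes risk in Lemma B.1 is a lower bound on $\mathfrak R$.

**Theorem 3.5.** Use the sparse prior and Lemma B.2, with an inexact start. Take $\alpha_0=\nu$, $M=1$ and $q=\lceil12C_1R/\varepsilon^2\rceil$. The conditions $s\to\infty$ and $R^{2L}\ll D$ imply (8), and $\alpha_L\le b$ eventually. The construction has one task if $L=1$, and at most $2q^{L-1}\le T$ tasks otherwise. Hence $\mathfrak R\ge(1-2\varepsilon)A^L\nu^2$.

**Theorems 3.6–3.8.** The risk is nonincreasing in $n$, so we may take the largest permitted $n$. In particular, $R\to\infty$. Use an exact start, with
$$q=\lceil R\log^2R\rceil,\qquad L=\Big\lceil\frac{\log(qb^2)}{\log(1+\beta^2)}\Big\rceil,\qquad\alpha_0^2=\frac{b^2}{(1+\beta^2)^L},\qquad M=4^L .$$
Then $\alpha_0^2\le1/q$, $\alpha_L=b$ and $L\to\infty$.

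The first condition in (8) holds because $n/\bar s=R$ for the sparse prior, and $n/\bar s=O(R\log R)$ for the low-rank prior with $\beta^2=A-1$. The second holds because $M=4^L$. For both priors, $\bar d/\bar s\ge cD/(L+1)$. The third condition therefore holds once
$$(2+o(1))\,L\log q\le\log D. \tag{11}$$

For Theorems 3.6 and 3.8, use Lemma B.2. The left side of (11) is
$$(2+o(1))\frac{\log^2R}{\log A}\le(1+o(1))(1-\gamma)^2\log D .$$
For Theorem 3.7, use Lemma B.3. Now $L\le C\log^2R$, so (11) holds when $\log R\le c(\log D)^{1/3}$ with $c$ small.

In all three cases, Lemma B.1 gives $\mathfrak R\ge(1-2\varepsilon)b^2$. Together with $\mathfrak R\le b^2$, this completes the proofs. ∎
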